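\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\W}{{\cal W}}
\newcommand{\C}{{\bf C}}
\newcommand{\fine}{\hfill$\bullet$\medskip}

\begin{document}
\title{The identification of an almost everywhere positive weight from the matrix of a nonconstant multiplication operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix of a multiplication operator in a basis of orthonormal polynomials depends on two functions, the multiplier and the weight. We ask whether both can be read from the entries when neither is known. Among normalized weights on $[-1,1]$ that are positive almost everywhere, we prove that the infinite matrix of any nonconstant integrable multiplier determines both. For real bounded nonconstant multipliers, we find exactly when each orthonormal polynomial of every such weight is determined by some finite section, up to an affine change of variable. The multipliers that fail are the functions of a Chebyshev polynomial of degree at least two, the steps with one jump, and an explicit elliptic family. Outside these and the M\"obius functions, a section of large order $n$ determines all its $n$ basis polynomials in this sense. Their recurrence coefficients are recovered in $O(n)$ operations, with Lipschitz constant $O(n)$. We also treat the separable multivariate matrix-valued case and, for real bounded multipliers with finite level sets, compactly supported measures without atoms.
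\end{abstract}

\section{Introduction}\label{sec:1}

This note starts from a hypothesis in a paper by Serra-Capizzano \cite{serra}, which continues work of Morrison \cite{morrison}. Let $w$ be a weight on $[-1,1]$ with orthonormal polynomials $p_0,p_1,\ldots$. Multiplication by a function $\phi$ has the matrix
\[
M^w[\phi]=\left(\int_{-1}^1\phi\,p_i\,p_j\,w\,dx\right)_{i,j\ge0},
\]
and we denote its leading $n\times n$ section by $M_n^w[\phi]$. The algorithms of \cite{serra} reconstruct $\phi$ from $M_n^w[\phi]$. They begin with a change to the Chebyshev basis, and so they need $w$. The case of a known multiplier and an unknown weight is mentioned there as a separate problem and is not pursued.

Here we suppose that \emph{neither} function is known, and we ask whether the entries determine both. If $\phi$ is constant, the matrix is scalar and says nothing about $w$. If we know that $\phi(x)=x$, we have the classical fact that a bounded Jacobi matrix determines its measure. For a general bounded $\phi$, a theorem of M\'at\'e, Nevai and Totik \cite{MNT} says that the diagonals of $M^w[\phi]$ converge to the Chebyshev coefficients of $\phi$ whenever $w>0$ almost everywhere (a.e.). This identifies $\phi$, but the limit retains no trace of $w$. The weight is therefore the real unknown. Our answers are the following.

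\begin{itemize}
\item Among weights that are positive a.e., the constants are the only obstruction. The infinite matrix of every other integrable multiplier determines the normalized weight and the multiplier (Theorem \ref{th:infinite}).
\item For real bounded nonconstant $\phi$, each $p_j$ is determined exactly by a finite section, up to an unavoidable affine change of variable, unless $\phi$ belongs to one of three explicit families. For every member of these families and the Chebyshev weight of the second kind, no finite section determines even $p_0,\ldots,p_3$, although the infinite matrix does (Theorem \ref{th:finite}).
\item For a compactly supported measure without atoms and a real bounded $\phi$ with finite level sets, any non-affine ambiguity among compactly supported measures comes from a polynomial mapping (Theorem \ref{th:general}).
\end{itemize}

The idea is that the unknown Jacobi matrix commutes with the data, which is a \emph{linear} condition. This commutation is well known and is normally used with the Jacobi matrix given; see \cite{SS} for a description of its commutant. The closest earlier work in the opposite direction concerns tridiagonal matrices commuting with special full matrices. Slepian \cite{slepian} found one for the Toeplitz matrix of an arc. Gr\"unbaum \cite{G81} studied which Toeplitz matrices admit one, and was led to entries that are quotients of sines. Steps with classical weights are treated in \cite{G83,GVZ}. Two of our three exceptional families are, in essence, the examples of Slepian and Gr\"unbaum, and the calculation in Lemma \ref{lem:toeplitz} is a doubly infinite counterpart of \cite{G81}. We show that, together with the periodic multipliers, these examples account for all the multipliers that can fail, whatever the a.e.\ positive weight. We know of no earlier result on the identification of the weight from a general unknown multiplier.

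Section \ref{sec:2} prepares two lemmas on commuting tridiagonal matrices. Section \ref{sec:3} contains the identification theorems, an algorithm and two generalizations. Section \ref{sec:4} lists what remains open.

\section{Notation and tools from asymptotic linear algebra}\label{sec:2}

Let $\W$ be the set of integrable functions $w$ on $[-1,1]$ with $w>0$ a.e.\ and $\int w=1$. Nonconstant means not equal a.e.\ to a constant. The $p_j$ have positive leading coefficients and satisfy
\begin{equation}\label{rec}
xp_j=a_jp_{j+1}+b_jp_j+a_{j-1}p_{j-1},\qquad p_{-1}=0,\quad p_0=1,
\end{equation}
with $0<a_j\le1$ and $|b_j|\le1$. The Jacobi matrix $J=M^w[x]$ has diagonal $(b_j)$ and off-diagonal $(a_j)$. A tilde marks the same objects for a second weight $\tilde w$.

We write $T_k,U_k$ for the Chebyshev polynomials, with $T_{-k}=T_k$ and $U_{-1}=0$. For bounded $\phi$ we put
\[
f_k=\frac1\pi\int_0^\pi\phi(\cos\theta)\cos(k\theta)\,d\theta .
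\]
Thus $\phi$ has the Chebyshev series $f_0+2\sum_{k\ge1}f_kT_k$, and $f_k\to0$. We use the following known result.

\begin{theorem}[Rakhmanov \cite{rakh}; M\'at\'e, Nevai and Totik \cite{MNT}]\label{th:known}
Let $w\in\W$. Then $a_j\to1/2$ and $b_j\to0$. Moreover, for every bounded measurable $\phi$ and every $k\ge0$,
\[
\lim_{j\to\infty}\left(M^w[\phi]\right)_{j,j+k}=f_k .
\]
\end{theorem}

In particular $\inf_j a_j>0$.

\subsection{How to use the commutation relation}\label{sec:2-1}

If $\phi\in L^1_w$ and $A=M^w[\phi]$, then $JA=M^w[x\phi]=AJ$. Products with a tridiagonal factor involve only finite sums, so no boundedness is needed.

Let $X$ be a symmetric tridiagonal matrix with $X_{j,j}=\beta_j$ and $X_{j,j+1}=\alpha_j$. It commutes with a symmetric matrix $A$ if and only if, for all $i<j$,
\begin{equation}\label{comm}
\alpha_{i-1}A_{i-1,j}+\beta_iA_{i,j}+\alpha_iA_{i+1,j}
=\alpha_{j-1}A_{i,j-1}+\beta_jA_{i,j}+\alpha_jA_{i,j+1}.
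\end{equation}
We denote by $S_{l,r}(A)$ the linear system formed by the equations (\ref{comm}) with $l\le i<j\le r$. Its unknowns are $\alpha_{l-1},\ldots,\alpha_r$ and $\beta_l,\ldots,\beta_r$. The unknown $\alpha_{-1}$ is omitted when the indices of $A$ start from $0$. In that case $S_{0,n-2}(A)$ depends only on the $n\times n$ section of $A$.

\begin{lemma}\label{lem:compact}
Let $w\in\W$, let $\phi\in L^1_w$ be nonconstant, possibly complex-valued, and let $A=M^w[\phi]$. If $Z$ is real, symmetric and tridiagonal, its entries tend to zero, and $ZA=AZ$, then $Z=0$.
\end{lemma}
{\bf Proof.} Suppose $Z\ne0$. As a compact self-adjoint operator on $\ell^2$, it has an eigenvalue $\lambda\ne0$ with a finite dimensional complex eigenspace $V$.

We first show that any sequence with $Zu=\lambda u$ and $|u_j|\le CR^j$, $R\ge1$, satisfies $u_j=O(\epsilon^j)$ for every $\epsilon>0$. Take $\epsilon<1/R$. Since the entries of $Z$ tend to zero, there is $j_0$ such that
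\[
|u_j|\le\epsilon\max\{|u_{j-1}|,|u_{j+1}|\},\qquad j>j_0 .
\]
Start from $j>j_0$ and move repeatedly to a neighbor at which the maximum is attained. If this walk reaches $j_0$, it takes at least $j-j_0$ steps, and $|u_j|\le\epsilon^{j-j_0}|u_{j_0}|$. Otherwise $|u_j|\le\epsilon^kCR^{j+k}$ for every $k$, and $u_j=0$. This proves the claim.

By (\ref{rec}) and $\inf a_j>0$, on every disk of the complex plane we have $|p_j|\le R^j$ for some $R$. Hence, for $u\in V$, the function $\hat u=\sum_ju_jp_j$ is entire. The series defining $Au$ converge absolutely, and
\[
(Au)_i=\int\phi\,\hat u\,p_i\,w\,dx
\]
grows at most exponentially in $i$. Moreover $Z(Au)=A(Zu)=\lambda Au$. By the claim, $Au\in V$.

So $A$ maps $V$ into itself, and there are $c\in\C$ and $0\ne u\in V$ with $Au=cu$. The integrable function $(\phi-c)\hat uw$ is then orthogonal to all polynomials, and it vanishes a.e. Since $\hat u$ is entire and not identically zero, it has finitely many zeros in $[-1,1]$. Thus $\phi=c$ a.e., a contradiction. \fine

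\subsection{The Toeplitz limit}\label{sec:2-2}

By Theorem \ref{th:known}, windows of fixed size moving along the diagonal of $M^w[\phi]$ converge to those of the doubly infinite Toeplitz matrix $F=(f_{|i-j|})_{i,j\in{\bf Z}}$. For this matrix, with $k=j-i$, equation (\ref{comm}) reads
\begin{equation}\label{commF}
(\alpha_{i-1}-\alpha_j)f_{k+1}+(\beta_i-\beta_j)f_k+(\alpha_i-\alpha_{j-1})f_{k-1}=0 .
\end{equation}
It always has the \emph{constant} solutions, in which neither $\alpha_j$ nor $\beta_j$ depends on $j$.

\begin{definition}\label{def:exc}
A real, bounded, nonconstant $\phi$ is \emph{exceptional} if it agrees a.e.\ with a function of one of the following types, where $c_0,c_1$ are constants.
\begin{description}
\item[Periodic:] $h(T_m(x))$ for some $m\ge2$. Equivalently, $f_k=0$ unless $m$ divides $k$.
\item[Step:] $c_0+c_1\chi_{(y,1)}(x)$ with $-1<y<1$.
\item[Elliptic:] $\displaystyle c_0+c_1\sum_{k\ge1}\frac{U_{k-1}(y)}{U_{k-1}(z)}\,T_k(x)$, where $z\in\C\setminus[-1,1]$ and $y$ lies strictly inside the ellipse through $z$ with foci $\pm1$.
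\end{description}
We call $\phi$ a \emph{M\"obius} multiplier if it is $c_0+c_1x$, or $c_0+c_1/(x-d)$ with $d$ real and $|d|>1$.
\end{definition}

A step has $f_k=f_1U_{k-1}(y)/k$, so it corresponds to $z=1$ in the last series. For $z\notin[-1,1]$ that series is an elliptic function of $\theta=\arccos x$. This explains the name and will not be used.

\begin{lemma}\label{lem:toeplitz}
Let $\phi$ be real, bounded and nonconstant, and neither exceptional nor M\"obius. Then there is $L\ge2$ such that $S_{0,L}(F)$ has only constant solutions.
\end{lemma}
{\bf Proof.} Suppose that the sequences $(f_k)_{k\ge1}$ and $(f_{k+1})_{k\ge1}$ are linearly dependent. As $\phi$ is nonconstant and $f_k\to0$, we get $f_k=f_1\gamma^{k-1}$ with $-1<\gamma<1$. Then $\phi$ is M\"obius, because
\[
\sum_{k\ge1}\gamma^{k-1}T_k(x)=\frac{x-\gamma}{1-2\gamma x+\gamma^2}.
\]
Hence, for some $L_0\ge2$, the matrix with rows $(f_k,f_{k+1})$, $1\le k\le L_0$, has rank two.

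Let $K_{l,r}$ be the space of complex solutions of $S_{l,r}(F)$, with $r-l\ge L_0$. If an element of $K_{l,r+1}$ restricts to zero in $K_{l,r}$, the equations with $j=r+1$ give
\[
\beta_{r+1}f_k+\alpha_{r+1}f_{k+1}=0,\qquad 1\le k\le L_0,
\]
so the element is zero. In the same way the restriction $K_{l-1,r}\to K_{l,r}$ is injective.

The dimension of $K_{l,r}$ depends only on $r-l$ and is nonincreasing. It is therefore constant from some $L\ge L_0$ on, and from there on all the restrictions are bijective. So $K_{0,L}$ is isomorphic to the space $K$ of doubly infinite solutions of (\ref{commF}).

The shift of indices is an automorphism of $K$ which fixes each element of the plane $K^0$ of constant solutions. Assume $K\ne K^0$, and let $\rho\ne0$ be an eigenvalue of the shift on $K/K^0$. If $\rho\ne1$, an eigenvector lifts to an eigenvector in $K$. Writing $\rho=\zeta^2$, we obtain a solution
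\begin{equation}\label{expo}
\alpha_j=\alpha\zeta^{2j+1},\qquad\beta_j=\beta\zeta^{2j},\qquad(\alpha,\beta)\ne(0,0),
\end{equation}
and we put $z=(\zeta+\zeta^{-1})/2\ne\pm1$. If $\rho=1$, we obtain a nonconstant solution with constant first differences. After subtracting a constant solution it is $\alpha_j=\alpha j$, $\beta_j=\beta j$ with $(\alpha,\beta)\ne(0,0)$, and we put $z=1$.

Recall that $U_{k-1}(z)=(\zeta^k-\zeta^{-k})/(\zeta-\zeta^{-1})$ and $U_{k-1}(1)=k$. In both cases, substitution turns (\ref{commF}) into
\begin{equation}\label{cheb}
\alpha(g_{k+1}+g_{k-1})+\beta g_k=0\quad(k\ge1),\qquad\hbox{where }\ g_k=U_{k-1}(z)f_k .
\end{equation}

Suppose first that all the $g_k$ vanish. Then $U_{k-1}(z)=0$ for every $k\ge1$ with $f_k\ne0$, and there is such a $k$. It follows that $\rho\ne1$ and that $\rho^k=1$ for all these $k$. So $\phi$ is periodic, with $m$ equal to the order of $\rho$.

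Otherwise $\alpha\ne0$. Since $g_0=0$, we get
\[
U_{k-1}(z)f_k=f_1U_{k-1}(y),\qquad y=-\beta/(2\alpha),\quad f_1\ne0 .
\]
The identity $U_k^2-U_{k-1}U_{k+1}=1$ shows that the right-hand side does not tend to zero. As $f_k\to0$, the sequence $U_{k-1}(z)$ is unbounded, and $z\notin(-1,1)$. If $z=1$, the condition $U_{k-1}(y)/k\to0$ forces $-1<y<1$, and $\phi$ is a step. If $z\notin[-1,1]$, the condition $U_{k-1}(y)/U_{k-1}(z)\to0$ forces $y$ strictly inside the ellipse through $z$, and $\phi$ is elliptic.

Every case contradicts the hypothesis, so $K=K^0$. \fine

\section{Identification of the weight}\label{sec:3}

We first solve the problem on the interval, for the infinite matrix and then for a single section. Subsection \ref{sec:3-2} drops the positivity of the weight, and Subsection \ref{sec:3-3} treats several variables.

\subsection{The problem in $1$ dimension}\label{sec:3-1}

\begin{theorem}\label{th:infinite}
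Let $w,\tilde w\in\W$, $\phi\in L^1_w$ and $\tilde\phi\in L^1_{\tilde w}$, with $\phi$ nonconstant. If $M^w[\phi]=M^{\tilde w}[\tilde\phi]$, then $w=\tilde w$ and $\phi=\tilde\phi$ a.e.
\end{theorem}
{\bf Proof.} The matrix $J-\tilde J$ commutes with $M^w[\phi]$, and its entries tend to zero by Theorem \ref{th:known}. Lemma \ref{lem:compact} gives $J=\tilde J$. The two weights thus have the same moments $(J^k)_{0,0}$, and they coincide. The first column of the matrix now shows that $(\phi-\tilde\phi)w$ is orthogonal to all polynomials. \fine

\subsubsection{A single finite section}\label{sec:3-1-1}

An increasing affine change of variable does not alter the matrix, and finitely many entries cannot locate the endpoints of the interval (see Remark \ref{rem:affine}). This suggests the following notion.

\begin{definition}
The section $M_n^w[\phi]$ \emph{determines} $p_0,\ldots,p_k$ if, for all $\tilde w\in\W$ and $\tilde\phi\in L^1_{\tilde w}$ with $M_n^{\tilde w}[\tilde\phi]=M_n^w[\phi]$, there are $t>0$ and $s\in{\bf R}$ such that $\tilde p_j(tx+s)=p_j(x)$ for $j\le k$.
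\end{definition}

By (\ref{rec}), the conclusion means that $\tilde a_j=ta_j$ and $\tilde b_j=tb_j+s$ for $j<k$.

\begin{theorem}\label{th:finite}
Let $\phi$ be real, bounded and nonconstant.
\begin{enumerate}
\item Suppose that $\phi$ is neither exceptional nor M\"obius, and let $w\in\W$. There are $n_0$ and $C$, depending only on $w$ and $\phi$, with the following properties for every $n\ge n_0$. The section $M_n^w[\phi]$ determines $p_0,\ldots,p_{n-1}$. More generally, let $\tilde w\in\W$ and $\tilde\phi\in L^1_{\tilde w}$, and suppose that the entries of $M_n^{\tilde w}[\tilde\phi]-M_n^w[\phi]$ in the band $|i-j|\le n_0$ have modulus at most $\delta$. Then, for some real $t$ and $s$,
\begin{equation}\label{stab}
|\tilde a_j-ta_j|+|\tilde b_j-tb_j-s|\le Cn\delta,\qquad 0\le j\le n-2 .
\end{equation}
\item If $\phi$ is M\"obius, then $M_n^w[\phi]$ determines $p_0,\ldots,p_{n-3}$ for every $w\in\W$ and $n\ge4$.
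\item If $\phi$ is exceptional and $w(x)=\frac2\pi\sqrt{1-x^2}$, then no section $M_n^w[\phi]$ determines $p_0,\ldots,p_3$.
\end{enumerate}
Consequently, $\phi$ is not exceptional if and only if, for every $w\in\W$ and every $k$, some finite section determines $p_0,\ldots,p_k$.
\end{theorem}
{\bf Proof.} Put $A=M^w[\phi]$.

{\bf Item 1.} Take $L$ from Lemma \ref{lem:toeplitz}. For $l\ge1$ the system $S_{l,l+L}(A)$, which we call the $l$-th window, has $2L+3$ unknowns. By Theorem \ref{th:known}, its coefficient matrix converges as $l\to\infty$ to that of $S_{0,L}(F)$, which has rank $2L+1$. Hence there is $l_0\ge1$ such that its $(2L+1)$-st largest singular value is bounded below by a positive constant for $l\ge l_0$. The matrices $I$ and $J$ provide two independent solutions. For $l\ge l_0$ we therefore have two facts:
\begin{description}
\item[a)] every solution of the $l$-th window has the form $tJ+sI$;
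\item[b)] a real vector that solves it with residuals at most $\eta$ is within $O(\eta)$ of such a solution, uniformly in $l$.
\end{description}

Next we treat the upper left corner. Let $r\ge l_0+L$ and let $X$ be a real solution of $S_{0,r}(A)$. Apply {\bf a)} for $l_0\le l\le r-L$. Consecutive windows share an unknown $\alpha_j$ and an unknown $\beta_j$, so the pair $(t,s)$ is the same for all of them.

Let ${\cal Z}_r$ be the space of infinite real symmetric tridiagonal matrices that solve $S_{0,r}(A)$ and have $\alpha_j=\beta_j=0$ for $j\ge l_0$. We have just shown that $X-tJ-sI$, extended by zeros, belongs to ${\cal Z}_r$. These finite dimensional spaces decrease with $r$, and their intersection is $\{0\}$ by Lemma \ref{lem:compact}. So ${\cal Z}_{r_0}=\{0\}$ for some $r_0\ge l_0+L$. Then {\bf a)} holds for the corner system $S_{0,r_0}(A)$, and so does {\bf b)}, since this is one fixed system. We put $n_0=r_0+2$.

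Now let $n\ge n_0$ and let $\tilde w,\tilde\phi,\delta$ be as in the statement. The matrix $\tilde J$ commutes with $M^{\tilde w}[\tilde\phi]$ and has entries of modulus at most one. The corner system and the windows with $l_0\le l\le n-2-L$ involve only entries of the $n\times n$ section with $|i-j|\le n_0$. So $\tilde J$ solves each of them, written for $A$, with residuals at most $6\delta$.

By {\bf b)}, $\tilde J$ is within $O(\delta)$ of some $tJ+sI$ on the corner, and of some $t_lJ+s_lI$ on the $l$-th window. Compare a common $\alpha_j$ and a common $\beta_j$, using $\inf a_j>0$ and $|b_j|\le1$. The two parameters change by $O(\delta)$ from the corner to the first window, and from each window to the next. There are fewer than $n$ windows, and (\ref{stab}) follows. For $\delta=0$ we have $t=\tilde a_0/a_0>0$, which gives the first assertion.

{\bf Item 2.} If the two sections coincide, then $G=\tilde JA-A\tilde J$ vanishes in the positions $i,j\le n-2$. For $\phi=c_0+c_1x$ we have $G=c_1(\tilde JJ-J\tilde J)$. For $\phi=c_0+c_1/(x-d)$ we have
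\[
(J-dI)\,G\,(J-dI)=c_1(J\tilde J-\tilde JJ).
\]
In both cases $J\tilde J-\tilde JJ$ vanishes for $i,j\le n-3$. Its entries $(i,i+2)$ give $a_i\tilde a_{i+1}=\tilde a_ia_{i+1}$, so that $\tilde a_j=ta_j$ for $j\le n-4$. Its entries $(i,i+1)$ give $a_i(\tilde b_{i+1}-\tilde b_i)=\tilde a_i(b_{i+1}-b_i)$, so that $\tilde b_j=tb_j+s$ for $j\le n-3$.

{\bf Item 3.} Here $p_j=U_j$, $a_j=1/2$, $b_j=0$ and $A_{i,j}=f_{|i-j|}-f_{i+j+2}$. Let $e_j$ denote the coordinate vectors. Then $A$ is the restriction of $F$ to the odd sequences, in the basis $e_{j+1}-e_{-j-1}$, $j\ge0$. According to the type of $\phi$, equation (\ref{commF}) has the solution
\[
\begin{array}{lll}
\alpha_j=0, & \beta_j=\cos(2\pi j/m) & \hbox{(periodic)},\\[2pt]
\alpha_j=(j+\frac12)^2, & \beta_j=-2yj^2 & \hbox{(step)},\\[2pt]
\alpha_j=T_{2j+1}(z),\quad & \beta_j=-2yT_{2j}(z)\quad & \hbox{(elliptic)}.
\end{array}
\]
The first case is immediate. In the second, the left-hand side of (\ref{commF}) is $-(i+j)(g_{k+1}+g_{k-1}-2yg_k)$ with $g_k=kf_k=f_1U_{k-1}(y)$, which is zero. The third is the mean of the sequences (\ref{expo}) for $\zeta$ and $\zeta^{-1}$ with $(\alpha,\beta)=(1,-2y)$, and these are solutions by (\ref{cheb}).

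In all three cases $\alpha_{-j-1}=\alpha_j$ and $\beta_{-j}=\beta_j$. The corresponding matrix therefore preserves the odd sequences. Its restriction $Y$ is symmetric and tridiagonal, has diagonal $\beta_1,\beta_2,\ldots$ and off-diagonal $\alpha_1,\alpha_2,\ldots$, and commutes with $A$.

In the periodic case $\beta_1,\beta_2,\beta_3$ are not all equal. In the other two $\alpha_1\ne\alpha_2$; for the elliptic one, use $T_5-T_3=2(z^2-1)U_3$. Passing to the real or imaginary part, we may take $Y$ real with the same property.

It is enough to consider $n\ge4$. Let $X=J+\epsilon Y$ with $\epsilon\ne0$ small, so that the first $n-1$ off-diagonal entries of $X$ are positive. There is a unique real polynomial $q_\epsilon$ of degree at most $2n-2$ such that $\tilde w=(1+q_\epsilon)w$ has the moments $(X^k)_{0,0}$, $0\le k\le2n-2$. Since $q_\epsilon\to0$ as $\epsilon\to0$, we have $\tilde w\in\W$ for small $\epsilon$.

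The polynomials $\tilde p_0,\ldots,\tilde p_{n-1}$ generated by (\ref{rec}) with the entries of $X$ satisfy $\tilde p_j(X)e_0=e_j$. They are therefore orthonormal for $\tilde w$. Thus $\tilde a_j=X_{j,j+1}$ and $\tilde b_j=X_{j,j}$ for $j\le n-2$. By the property of $Y$ above, no affine change of variable takes $\tilde p_0,\ldots,\tilde p_3$ to $p_0,\ldots,p_3$.

It remains to find $\tilde\phi$. Let $\cal B$ be the space of real symmetric $n\times n$ matrices $B$ such that $X$ solves $S_{0,n-2}(B)$. For $i<j\le n-2$, equation (\ref{comm}) expresses $B_{i,j+1}$ through entries with both indices at most $j$. So $B$ is determined by its diagonal and first superdiagonal, and $\dim{\cal B}\le2n-1$.

The map $\psi\mapsto M_n^{\tilde w}[\psi]$ sends the real polynomials of degree at most $2n-2$ into $\cal B$. It is injective, since an element of its kernel is orthogonal to itself. Hence it is onto. As $M_n^w[\phi]\in\cal B$, some polynomial $\tilde\phi$ satisfies $M_n^{\tilde w}[\tilde\phi]=M_n^w[\phi]$. \fine

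\begin{remark}\label{rem:affine}\rm
The construction of $\tilde w$ and $\tilde\phi$ in {\bf Item 3.} works for every $w\in\W$ and every real bounded $\phi$ if $Y$ is a real combination of $I$ and $J$. So the two parameters $t,s$ can never be fixed by a finite section.
\end{remark}

\subsubsection{A commutator based algorithm}\label{sec:3-1-2}

Under the hypotheses of {\bf Item 1.}, and for $n\ge n_0$, the proof gives the following procedure. Its input is a band of $M_n^w[\phi]$.
\begin{enumerate}
\item Solve the corner system $S_{0,n_0-2}$ with the normalization $\alpha_0=1$, $\beta_0=0$.
\item For $j=n_0-1,\ldots,n-2$, compute $(\alpha_j,\beta_j)$ from the $L$ equations (\ref{comm}) with $j-L\le i<j$.
\item Return $\alpha_j/(2\alpha_{n-2})$ and $(\beta_j-\beta_{n-2})/(2\alpha_{n-2})$ for $j\le n-2$.
\end{enumerate}
The solution in the second step is unique. Indeed, the difference of two solutions, completed by zeros, solves $S_{j-L,j}$ and vanishes by {\bf a)}. In exact arithmetic the first two steps therefore give $\alpha_j=a_j/a_0$ and $\beta_j=(b_j-b_0)/a_0$. The cost is $O(n)$ operations, with a constant depending on $w$ and $\phi$.

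The third step estimates the affine parameters. It returns $a_j/(2a_{n-2})$ and $(b_j-b_{n-2})/(2a_{n-2})$. By Theorem \ref{th:known}, these tend to $a_j$ and $b_j$ as $n\to\infty$, uniformly in $j\le n-2$. Finally, the first column of the data contains the coefficients of $\phi$ in the basis $\{p_j\}$.

We have no explicit bound for $n_0$ and $L$. However, trial values can be certified from the data: whenever the systems in the first two steps have unique solutions, these are the entries of $(J-b_0I)/a_0$.

\subsection{Generalization: measures on general compact sets}\label{sec:3-2}

The matrix $M^\mu[\phi]$ makes sense for any probability measure $\mu$ on $\bf R$ with infinite compact support. In this generality there are non-affine ambiguities, as a classical construction shows (compare \cite{chihara}).

Let $w$ be even, let $\phi$ be even and bounded, and let $D={\rm diag}((-1)^j)$. Then $D$ commutes with $A=M^w[\phi]$, and so does the Jacobi matrix $\tilde J=J+\epsilon D$, $\epsilon>0$. Since $\tilde J$ has a cyclic vector, $A$ is a bounded function of it. That is, $A=M^{\tilde\mu}[\tilde\phi]$, where $\tilde\mu$ is the measure of $\tilde J$. The diagonal of $\tilde J$ is not constant, so $\tilde\mu$ is not an affine image of $w\,dx$.

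For multipliers with finite level sets, such as the piecewise strictly monotone ones, every non-affine ambiguity has a similar origin, with $x^2$ replaced by another polynomial. The proof uses two facts from algebra.
\begin{description}
\item[A.] (Posner's theorem, see \cite{rowen}.) Let $\cal C$ be a prime ring with unit that satisfies a polynomial identity. Let $\cal R$ be its center and $\cal K$ the fraction field of $\cal R$. Then ${\cal C}\otimes_{\cal R}{\cal K}$ is a finite dimensional simple algebra over $\cal K$, with center $\cal K$.
\item[B.] (L\"uroth's theorem for polynomials, see \cite{schinzel}.) A field between $\C$ and $\C(x)$ that contains a nonconstant polynomial equals $\C(P)$ for some polynomial $P$.
\end{description}

\begin{theorem}\label{th:general}
Let $\mu,\tilde\mu$ be probability measures on $\bf R$ with infinite compact supports, and let $\mu$ have no atoms. Let $\phi$ be a real bounded Borel function on ${\rm supp}\,\mu$ all of whose level sets are finite. If $M^\mu[\phi]=M^{\tilde\mu}[\tilde\phi]$ for some $\tilde\phi\in L^1(\tilde\mu)$, then at least one of the following holds.
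\begin{enumerate}
\item The measure $\tilde\mu$ is the image of $\mu$ under an increasing affine map.
\item There is a polynomial $P$ of degree at least two such that, for $\mu$-almost every $\xi$, all the complex roots of $P(x)=P(\xi)$ lie in ${\rm supp}\,\mu$ and $\phi$ takes the same value at all of them.
\end{enumerate}
\end{theorem}
{\bf Proof.} Identify $\ell^2$ with $L^2(\mu)$ through the basis $\{p_j\}$. Then $\tilde J$ becomes a bounded self-adjoint operator $X$ that preserves $\C[x]$. It commutes with multiplication by $\phi$, and hence with multiplication by every bounded Borel function of $\phi$. Let $\cal C$ be the complex algebra with unit generated by $X$ and by multiplication by $x$.

\emph{The algebra $\cal C$ satisfies a polynomial identity.} Let $\nu$ be the image of $\mu$ under $\phi$; it has no atoms. Disintegrate $\mu=\int\mu_v\,d\nu(v)$, where $\mu_v$ is a probability measure on the finite set $\phi^{-1}(v)$. For all polynomials $p,q$ and all bounded Borel $h$,
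\[
\int h(\phi)\left((Xp)\,\overline q-p\,\overline{Xq}\right)d\mu=0 .
\]
Letting $p,q$ run over the monomials, we find that, for $\nu$-almost every $v$, the operator $X$ on $\C[x]$ is symmetric with respect to $\mu_v$. Call such $v$ good.

The null space of the form $\int p\overline q\,d\mu_v$ is the ideal ${\cal I}_v$ of polynomials vanishing on ${\rm supp}\,\mu_v$. For good $v$ it is invariant under $X$, and thus under $\cal C$. For some $m$, infinitely many good $v$ have supports with exactly $m$ points. These supports are disjoint, so the corresponding ideals have zero intersection. Thus $\cal C$, acting on the quotients $\C[x]/{\cal I}_v$, embeds in a product of copies of $\C^{m\times m}$. It therefore satisfies the polynomial identities of $m\times m$ matrices.

\emph{The algebra $\cal C$ is prime.} Suppose $Y{\cal C}Z=0$ with $Y,Z\in\cal C$ and $Z\ne0$. Choose a polynomial $p$ with $q=Zp\ne0$. Then $Y$ vanishes on $q\,\C[x]$. This set is dense in $L^2(\mu)$, because $q\ne0$ a.e. Hence $Y=0$.

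\emph{The structure of $\cal C$.} An operator on $\C[x]$ that commutes with $x$ is multiplication by a polynomial. So the center $\cal R$ is a subalgebra of $\C[x]$. By {\bf A.}, the algebra ${\cal C}'={\cal C}\otimes_{\cal R}{\cal K}$ is finite dimensional over $\cal K$. It contains $\C[x]$, so ${\cal R}\ne\C$, and ${\cal K}=\C(P)$ by {\bf B.} Put $d=\deg P$.

The algebra ${\cal C}'$ acts $\cal K$-linearly on ${\cal K}[x]=\C(x)$ and contains all the multiplications by elements of $\C(x)$. Its centralizer therefore consists of multiplications, and so it equals the center $\cal K$. Since ${\cal C}'$ is simple, the double centralizer theorem shows that it consists of \emph{all} the $\cal K$-linear maps of $\C(x)$.

If $d=1$, then $X$ commutes with $x$. It is multiplication by $X1=tx+s$, where $t=\tilde a_0/a_0>0$. Thus $\tilde J=tJ+sI$, which is the first alternative.

Let $d\ge2$. Every polynomial has a unique expansion $q=\sum_{k<d}x^kE_kq$ with $E_kq\in\C[P]$. The maps $E_k$ extend $\cal K$-linearly to $\C(x)$. Hence there is $0\ne c\in\cal R$ such that $cE_k\in\cal C$ for all $k$.

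For $\mu$-almost every $\xi$, the value $v=\phi(\xi)$ is good, $\xi\in{\rm supp}\,\mu_v$, and $c(\xi)\ne0$. Fix such a $\xi$ and let $P(\xi')=P(\xi)$. For $q\in{\cal I}_v$ we have $cE_kq\in{\cal I}_v$, and so
\[
(E_kq)(\xi')=(E_kq)(\xi)=0,\qquad 0\le k<d .
\]
Thus every $q\in{\cal I}_v$ vanishes at $\xi'$. This means that $\xi'\in{\rm supp}\,\mu_v\subset\phi^{-1}(v)$, which is the second alternative. \fine

\subsection{Generalization: the multivariate separable matrix-valued case}\label{sec:3-3}

As in \cite{serra}, let $w(x)=w_1(x_1)\cdots w_d(x_d)$ on $[-1,1]^d$, and use the product basis. If $\phi$ takes values in rectangular matrices of fixed size, then $M^w[\phi]$ is a multilevel block matrix. When $\phi$ does not depend on $x_k$, this matrix does not depend on $w_k$. Nothing else is lost.

\begin{proposition}
Let $w,\tilde w$ be separable weights with all factors in $\W$. Let $\phi,\tilde\phi$ be matrix-valued, of the same size, and integrable with respect to $w,\tilde w$ respectively. If $M^w[\phi]=M^{\tilde w}[\tilde\phi]$, then $\phi=\tilde\phi$ a.e., and $w_k=\tilde w_k$ for every $k$ such that $\phi$ is not a.e.\ independent of $x_k$.
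\end{proposition}
{\bf Proof.} Fix $k$, one scalar entry of $\phi$, and a row and a column index in each variable other than $x_k$. Integrate that entry in those variables against the corresponding polynomials and weights. This gives $\psi\in L^1_{w_k}$, and in the same way $\tilde\psi\in L^1_{\tilde w_k}$, with $M^{w_k}[\psi]=M^{\tilde w_k}[\tilde\psi]$.

If some $\psi$ is nonconstant, Theorem \ref{th:infinite} gives $w_k=\tilde w_k$. Otherwise all these matrices are scalar, and every $\tilde\psi$ is constant as well. Since an integrable function on a cube is determined by its moments, neither $\phi$ nor $\tilde\phi$ then depends on $x_k$. In that case we may replace $\tilde w_k$ by $w_k$ without changing the matrix.

After doing this for each $k$, the two weights coincide, and the first block column gives $\phi=\tilde\phi$. \fine

\section{Conclusions}\label{sec:4}

For weights that are positive a.e., the weight need not be supplied together with the matrix of a nonconstant multiplier, because the entries already determine it. For real bounded multipliers, whether finite sections suffice for all such weights is decided by the Toeplitz limit alone, even though that limit is independent of the weight.

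Some questions are not answered here. The threshold $n_0$ comes from a limiting argument, and explicit bounds for smooth weights would be useful in computations. For each exceptional multiplier we have exhibited one weight for which finite sections fail, without describing all of them. Weights that vanish on a set of positive measure are covered only when the multiplier has finite level sets. Finally, the reduction in Subsection \ref{sec:3-3} relies on the product structure, and it says nothing about non-separable weights.

\end{document}
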